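# Well-posedness of sparse regularization for arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair characterised the linear operators $A\colon\ell^2(\Lambda)\to Y$ that map the set $X_s$ of $s$-sparse sequences homeomorphically onto its image. This settles the sparsity constrained least squares problem only for data in $A(X_s)$; for other data there may be no minimiser. We treat arbitrary data in a real Hilbert space $Y$. For a possibly unbounded operator that is injective on $X_s$, we prove that minimisers exist for all data and all restrictions of the index set if and only if an asymptotic orthogonality constant vanishes. In that case the minimiser is unique and locally linear on an open dense set of data. All these problems are well-posed exactly when, in addition, $A$ is bounded below on $X_s$, and then a local Lipschitz estimate holds with an optimal constant. For bounded operators, Grasmair's angle condition can be replaced by injectivity on $X_s$. For operators that are injective on finitely supported sequences, we obtain the analogous characterisation for $\ell^0$-Tikhonov regularization, which admits compact operators. Finally, keeping the index set fixed, we determine which of Grasmair's operators give a well-posed problem for all data and all equivalent Hilbert norms.

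**Key words.** Sparsity, quasi-solutions, best approximation, Lipschitz stability.

**MSC.** 65J20, 47A52, 41A65.

## 1. Introduction

Sparse regularization solves a linear equation $Ax=y$ approximately by limiting or penalising the number of non-zero coefficients of $x$. In finite dimensions the resulting minimisation problems always have solutions. Nikolova [11] studied their linear dependence on the data and their generic uniqueness, and the restricted isometry property of [5] gives uniform stability estimates. In infinite dimensions, $\ell^p$-penalties with $p>0$ still lead to well-posed methods [7]. The number of non-zero coefficients, however, is not coercive, and Lorenz [10] showed that minimisers may fail to exist. Optimality conditions and algorithms for this setting are discussed in [9].

Grasmair [8] determined when the set $X_s$ of $s$-sparse sequences is a *well-posedness class*, meaning that $A$ is a homeomorphism from $X_s$ onto $A(X_s)$. His conditions are an upper bound for $A$ on $X_s$, a lower bound, and a condition on the angles between images of disjointly supported vectors. They exclude compact operators. The theorem concerns data in $A(X_s)$, and noisy data usually lie outside this set. For such data the three conditions do not guarantee that a regularized solution exists. Neither does a restricted isometry property with arbitrarily small constant (Example 5.1).

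The closest general existence result known to us is due to Aldroubi and Tessera [1]. They characterise the families of subspaces that contain a best fitting subspace for every finite data set, in terms of supporting half-spaces of a set of operators. They also show that closedness of the family of projections in the weak operator topology is sufficient, but not necessary.

Our main result, Theorem 3.1, passes from data in $A(X_s)$ to all data. A subset of a well-posedness class is again a well-posedness class, so we ask for solvability that likewise persists when the admissible indices are restricted. For operators that are injective on $X_s$, this holds if and only if an asymptotic version $\tau_s^\infty$ of Grasmair's angle constant is zero. Sufficiency is a compactness argument, and can also be obtained from the closedness criterion of [1]. The main work is the converse, in which we construct data without a solution. It follows that existence, in this hereditary sense, already forces generic uniqueness and stability. A lower bound for $A$ on $X_s$ is then necessary and sufficient for well-posedness at every datum.

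For bounded operators we obtain Grasmair's theorem with injectivity on $X_s$ in place of the angle condition, and with well-posedness and Lipschitz stability at all data as the conclusion (Corollary 3.4). For operators that are injective on finitely supported sequences, the constants $\tau_s^\infty$ also characterise hereditary well-posedness of $\ell^0$-Tikhonov regularization (Theorem 3.5). No lower bound is needed there, so compact operators are admitted.

Well-posedness classes are also unaffected by a change to an equivalent norm on $Y$. Theorem 4.1 keeps the index set fixed and gives the exact condition that must be added to Grasmair's three for well-posedness in every equivalent Hilbert norm. If both the index set and the norm are fixed, our conditions remain sufficient, but for general operators they are not necessary (Example 5.2).

## 2. Sparse regularization

Throughout, $\Lambda$ is a countably infinite set, $Y$ is a real Hilbert space, and $A\colon\ell^2(\Lambda)\to Y$ is linear but not necessarily bounded. The vectors $a_\lambda:=Ae^\lambda$, where $e^\lambda$ are the standard basis vectors, are called the *columns* of $A$. For $\Omega\subset\Lambda$, let $V_\Omega$ be the closed span of $\{a_\lambda:\lambda\in\Omega\}$ and $P_\Omega$ the orthogonal projection onto it. We write $\|x\|_0:=|\operatorname{supp}(x)|$ and, for $\Gamma\subset\Lambda$,
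$$
X_s(\Gamma):=\{x:\operatorname{supp}(x)\subset\Gamma,\ \|x\|_0\le s\},\qquad X_\infty(\Gamma):=\bigcup_{s\in\mathbb N}X_s(\Gamma).
$$
We omit $\Gamma$ when $\Gamma=\Lambda$. Injectivity of $A$ on $X_s$ means that any $2s$ columns are linearly independent.

Let $\Gamma\subset\Lambda$ be an infinite set of admissible indices, let $s\ge1$, and let $y\in Y$. The *quasi-solutions* of $Ax=y$ are the solutions of
$$
\|Ax-y\|^2\to\min,\qquad x\in X_s(\Gamma). \tag{2.1}
$$
Tikhonov regularization with parameter $\alpha>0$ is the problem
$$
\|Ax-y\|^2+\alpha\|x\|_0\to\min,\qquad x\in X_\infty(\Gamma). \tag{2.2}
$$
In these two problems $\Gamma$ is always understood to be infinite.

Let $\rho_s$ and $\sigma_s$ be the supremum and the infimum of $\|Ax\|/\|x\|$ over $X_s\setminus\{0\}$. Let $\tau_s(\Omega)$ be the supremum of $\langle Ax,A\tilde x\rangle/(\|Ax\|\|A\tilde x\|)$ over all $x$ supported in $\Omega$ and all $\tilde x\in X_s$ such that $x$ and $\tilde x$ have disjoint supports and non-zero images. Our starting point is the following result.

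**Theorem 2.1** (Grasmair [8, Theorem 3.1]). *The set $X_s$ is a well-posedness class for $A$ exactly when $\rho_s<\infty$, $\sigma_s>0$, and $\tau_s(\Omega)<1$ whenever $|\Omega|\le s$.*

The set $X_s$ is not convex, so uniqueness cannot be expected for all data, even if $A$ is the identity. We therefore use the standard notion of generalised Tikhonov well-posedness [6].

**Definition 2.2.** *Problem (2.1) or (2.2) is* well-posed *if every minimising sequence has a subsequence that converges in $\ell^2(\Lambda)$ to a solution.*

If $A$ is injective on $X_s$, $\Gamma=\Lambda$, and $y\in A(X_s)$, then well-posedness of (2.1) is the same as continuity of $(A|_{X_s})^{-1}$ at $y$. Thus Definition 2.2 extends the stability property in Theorem 2.1 to all data.

For fixed $s$ and $\Gamma$, let $S(y)$ be the set of solutions of (2.1). We call $y$ *degenerate* if some $x\in S(y)$ has $\|x\|_0<s$. In that case any one coefficient of $x$ can be varied freely, so $y-Ax$ is orthogonal to $V_\Gamma$. Hence $y$ is degenerate if and only if $P_\Gamma y\in A(X_{s-1}(\Gamma))$.

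## 3. Well-posedness for arbitrary data

For $A$ injective on $X_s$, define
$$
\tau_s^\infty:=\sup_{\lambda\in\Lambda}\ \inf_{F\subset\Lambda\text{ finite}}\ \sup\left\{\frac{|\langle a_\lambda,Ax\rangle|}{\|a_\lambda\|\,\|Ax\|}:x\in X_s(\Lambda\setminus F),\ x\ne0\right\}.
$$
Then $\tau_s^\infty=0$ is equivalent to the following property:
$$
\text{if }v^{(k)}\in X_s\text{ have pairwise disjoint supports and }\sup_k\|Av^{(k)}\|<\infty,\text{ then }Av^{(k)}\rightharpoonup0. \tag{3.1}
$$
Indeed, disjoint supports eventually avoid every finite set. Thus $\tau_s^\infty=0$ gives $\langle a_\lambda,Av^{(k)}\rangle\to0$ for all $\lambda$, which for a bounded sequence in $V_\Lambda$ is weak convergence to zero. If $\tau_s^\infty>0$, a sequence violating (3.1) can be chosen inductively.

**Theorem 3.1.** *Let $A$ be injective on $X_s$.*

*(a) Problem (2.1) has a solution for all $\Gamma$ and $y$ if and only if $\tau_s^\infty=0$.*

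*(b) Problem (2.1) is well-posed for all $\Gamma$ and $y$ if and only if $\tau_s^\infty=0$ and $\sigma_s>0$.*

*Now assume that $\tau_s^\infty=0$, and fix $\Gamma$.*

*(c) Suppose that $y$ is non-degenerate or that $\sigma_s>0$. Then (2.1) is well-posed, $S(y)$ is finite, and there are $L,r>0$, depending on $y$, such that*
$$
\operatorname{dist}(x',S(y))\le L\|y'-y\|\qquad\text{whenever }\|y'-y\|\le r\text{ and }x'\in S(y'). \tag{3.2}
$$
*If $\sigma_s>0$, one can take $L=1/\sigma_s$ for every $y$. For $\Gamma=\Lambda$ and $y=0$, no smaller constant is possible.*

*(d) On an open dense subset of $Y$, the quasi-solution is unique and is locally given by a bounded linear function of the data.*

The proof rests on two lemmas. The first is a splitting of the residual in the spirit of Brezis and Lieb [4].

**Lemma 3.2.** *Let $A$ be injective on $X_s$ with $\tau_s^\infty=0$, and let $(x^{(k)})\subset X_s$ have bounded images. After passing to a subsequence, there is a set $\Omega$ such that $x^{(k)}=u^{(k)}+v^{(k)}$, where $\operatorname{supp}(u^{(k)})=\Omega$, $\operatorname{supp}(v^{(k)})\cap\Omega=\emptyset$, and $u^{(k)}$ converges to some $u$. Moreover, for every $y\in Y$,*
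$$
\|Ax^{(k)}-y\|^2=\|Au-y\|^2+\|Av^{(k)}\|^2+o(1). \tag{3.3}
$$

*Proof.* We use the usual sunflower argument. Choose a maximal set $\Omega$, possibly empty, that is contained in $\operatorname{supp}(x^{(k)})$ for infinitely many $k$, and keep only these $k$. Every index outside $\Omega$ then lies in only finitely many supports. Let $u^{(k)}$ and $v^{(k)}$ be the restrictions of $x^{(k)}$ to $\Omega$ and to its complement. Along a further subsequence, the $v^{(k)}$ have pairwise disjoint supports.

Since $P_\Omega$ has finite rank, (3.1) applied to normalised vectors gives $\|P_\Omega Av^{(k)}\|\le\varepsilon_k\|Av^{(k)}\|$ with $\varepsilon_k\to0$. Therefore
$$
\|Ax^{(k)}\|^2\ge(1-\varepsilon_k)\big(\|Au^{(k)}\|^2+\|Av^{(k)}\|^2\big).
$$
Thus $(Au^{(k)})$ and $(Av^{(k)})$ are bounded. As $A$ is injective on the finite dimensional space $\ell^2(\Omega)$, we may assume that $u^{(k)}\to u$, and then $Au^{(k)}\to Au$. By (3.1), $Av^{(k)}\rightharpoonup0$. Expanding the square gives (3.3). ∎

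The second lemma produces data without a solution. We select almost orthogonal blocks of columns, as in the gliding hump method [2]. The data are then chosen so that any good approximation can be improved by replacing one of its blocks with a later one.

**Lemma 3.3.** *Let $A$ be injective on $X_s$ with $\tau_s^\infty>0$. Then (2.1) has no solution for some $\Gamma$ and $y$. If $A$ is injective on $X_\infty$, then also (2.2) has no solution for some $\Gamma$, $y$, and $\alpha$.*

*Proof.* Let $t\in\{1,\dots,s\}$ be minimal with $\tau_t^\infty>0$. There are an index $\lambda$ and pairwise disjoint sets $T_1,T_2,\dots$ of cardinality $t$ with $\inf_k\|P_{T_k}a_\lambda\|>0$. Choose linear isometries $U_k\colon\mathbb R^t\to Y$ with range $V_{T_k}$. Passing to a subsequence, we find a linear map $U$ with $\|U\|\le1$ and $U_k\xi\rightharpoonup U\xi$ for all $\xi\in\mathbb R^t$. Since $\|U^*a_\lambda\|=\lim_k\|P_{T_k}a_\lambda\|>0$, there is $g\in Y$ for which $b:=U^*g$ is a unit vector.

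*Case 1: $\|U\|=1$.* Choose $\xi$ with $\|\xi\|=\|U\xi\|=1$ and put $y:=U\xi$. Then $U_k\xi\to y$ in norm. At most one $w\in X_s$ satisfies $Aw=y$, and such a $w$ is non-zero. Put $\Gamma:=\Lambda\setminus\operatorname{supp}(w)$ if $w$ exists, and $\Gamma:=\Lambda$ otherwise. Then $\Gamma$ contains all but finitely many $T_k$. The infimum in (2.1) is therefore zero, and it is not attained.

If $A$ is injective on $X_\infty$, define $\Gamma$ in the same way using $w\in X_\infty$. Let $m\ge1$ be the least integer for which $y$ lies in the closure of $A(X_m(\Gamma))$. Choose $\alpha>0$ with $\alpha m<\operatorname{dist}(y,A(X_{m-1}(\Gamma)))^2$. Then every value of the functional in (2.2) exceeds $\alpha m$, while its infimum is $\alpha m$.

*Case 2: $\|U\|<1$.* Put
$$
\gamma:=1-\|U\|,\qquad\varepsilon:=\gamma^2/16,\qquad D_k:=U_k-U.
$$
Let $E_0$ be the range of $U$, and $E_k$ the range of $D_k$ for $k\ge1$. We have $\|D_k\xi\|\ge\gamma\|\xi\|$ and $D_k\xi\rightharpoonup0$ for all $\xi$. Hence $E_k$ becomes asymptotically orthogonal to each fixed finite dimensional space.

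Moreover, if $U_k\xi\in V_T$ with $T\subsetneq T_k$, then
$$
|\langle b,\xi\rangle|=|\langle g,U_k\xi\rangle-\langle D_k^*g,\xi\rangle|\le\big(\|P_Tg\|+\|D_k^*g\|\big)\|\xi\|.
$$
Here $D_k^*g\to0$. Also $\max_{T\subsetneq T_k}\|P_Tg\|\to0$; this is trivial for $t=1$, and otherwise follows from $\tau_{t-1}^\infty=0$ and (3.1). After passing to a subsequence and relabelling, we may thus assume that
$$
|\langle p,q\rangle|\le\varepsilon8^{-k}\|p\|\|q\|\qquad\text{for }p\in E_j,\ q\in E_k,\ 0\le j<k, \tag{3.4}
$$
$$
|\langle b,\xi\rangle|\le\varepsilon2^{-k}\|\xi\|\qquad\text{if }U_k\xi\in V_T\text{ for some }T\subsetneq T_k. \tag{3.5}
$$

For a finite sum of vectors $p_k\in E_k$, the mixed terms in $\|\sum_kp_k\|^2$ are bounded in total by
$$
\sum_{j<k}\varepsilon8^{-k}\big(\|p_j\|^2+\|p_k\|^2\big)\le\varepsilon\big(\tfrac17+\tfrac18\big)\sum_k\|p_k\|^2.
$$
Consequently,
$$
\sum_{k\ge0}\|p_k\|^2\le2\Big\|\sum_{k\ge0}p_k\Big\|^2. \tag{3.6}
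$$
It follows that
$$
p_0+\sum_{k\ge1}D_k\xi_k\ \mapsto\ \langle g,p_0\rangle-\sum_{k\ge1}2^{-k}\langle b,\xi_k\rangle\qquad(p_0\in E_0)
$$
is a well-defined bounded functional on the span of the spaces $E_k$. Let $y\in Y$ represent it. Then
$$
D_k^*y=-2^{-k}b,\qquad U_k^*y=(1-2^{-k})b. \tag{3.7}
$$

Put $\Gamma:=\bigcup_kT_k$. Call $x\in X_\infty(\Gamma)$ *optimal* if no $x'\in X_\infty(\Gamma)$ with $\|x'\|_0\le\|x\|_0$ has a smaller residual. Solutions of (2.1) and of (2.2) are optimal. We claim that
$$
\|Ax-y\|^2\ge\|y\|^2-\tfrac1{16}\qquad\text{for every optimal }x. \tag{3.8}
$$

Let $x$ be optimal and $z:=Ax$. Write the image of the restriction of $x$ to $T_k$ as $U_k\xi_k$, so that $z=U\sum_k\xi_k+\sum_kD_k\xi_k$. By (3.6), the number $M:=2\|z\|/\gamma$ bounds $\|U\sum_k\xi_k\|$, every $\|D_k\xi_k\|$, and every $\|\xi_k\|$.

If $T_k\not\subset\operatorname{supp}(x)$, then (3.5) gives $\langle b,\xi_k\rangle\le\varepsilon M2^{-k}$.

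If $T_k\subset\operatorname{supp}(x)$, put $z_k:=z-U_k\xi_k$. For every $l$, the vector $z_k+U_l\xi_k$ is the image of an element of $X_\infty(\Gamma)$ with at most $\|x\|_0$ non-zero coefficients. Since $\|U_l\xi_k\|=\|U_k\xi_k\|$, optimality gives
$$
\langle z_k-y,\,U_l\xi_k-U_k\xi_k\rangle\ge0.
$$
Letting $l\to\infty$ and using (3.7), we obtain $2^{-k}\langle b,\xi_k\rangle\le|\langle z_k,D_k\xi_k\rangle|$. Now
$$
z_k=U\Big(\sum_j\xi_j-\xi_k\Big)+\sum_{j\ne k}D_j\xi_j,
$$
and the first term has norm at most $2M$. By (3.4),
$$
|\langle z_k,D_k\xi_k\rangle|\le\varepsilon M^2\Big(2\cdot8^{-k}+(k-1)8^{-k}+\sum_{j>k}8^{-j}\Big)\le2\varepsilon M^24^{-k}.
$$
Hence $\langle b,\xi_k\rangle\le2\varepsilon M^22^{-k}$ in this case.

Rescaling $x$ cannot reduce the residual, so $\langle y,z\rangle=\|z\|^2$. Combining (3.7) with the two estimates yields
$$
\|z\|^2=\sum_k(1-2^{-k})\langle b,\xi_k\rangle\le2\varepsilon M^2+\varepsilon M=\tfrac12\|z\|^2+\tfrac\gamma8\|z\|.
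$$
Thus $\|z\|\le1/4$. Since $\|z-y\|^2=\|y\|^2-\|z\|^2$, this proves (3.8).

On the other hand, $U_kb\in A(X_t(\Gamma))$, and $\|U_kb-y\|^2\to\|y\|^2-1$ by (3.7). The infimum in (2.1) is therefore at most $\|y\|^2-1$. For $\alpha=1/(2t)$, the infimum in (2.2) is at most $\|y\|^2-\frac12$. By (3.8), neither is attained. ∎

*Proof of Theorem 3.1.* The necessity of $\tau_s^\infty=0$ in (a) and (b) is Lemma 3.3. If $\sigma_s=0$, there are unit vectors $x^{(k)}\in X_s$ with $Ax^{(k)}\to0$. They form a minimising sequence for $\Gamma=\Lambda$ and $y=0$, and no subsequence converges to the only solution, which is $0$. Hence $\sigma_s>0$ is necessary in (b).

Now let $\tau_s^\infty=0$, and apply Lemma 3.2 to a minimising sequence of (2.1). Then $u\in X_s(\Gamma)$, and (3.3) shows that $u\in S(y)$ and $Av^{(k)}\to0$. This proves (a). If $\sigma_s>0$, then $v^{(k)}\to0$. If $y$ is non-degenerate, then $\|u\|_0=s$, so $|\Omega|=s$ and $v^{(k)}=0$. In both cases $x^{(k)}\to u$. This proves (b) and the well-posedness in (c).

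For the rest of (c), suppose that $x\in S(y)$, $x'\in S(y')$, and $\operatorname{supp}(x)\subset\Omega':=\operatorname{supp}(x')$. Both vectors solve their least squares problems on $\ell^2(\Omega')$. Therefore
$$
x'-x\in X_s\qquad\text{and}\qquad A(x'-x)=P_{\Omega'}(y'-y). \tag{3.9}
$$
If $y^{(k)}\to y$ and $x^{(k)}\in S(y^{(k)})$, then
$$
\|Ax^{(k)}-y\|\le\operatorname{dist}\big(y,A(X_s(\Gamma))\big)+2\|y^{(k)}-y\|.
$$
So $(x^{(k)})$ is a minimising sequence for $y$, and a subsequence converges to some $x\in S(y)$. Along it, eventually $\operatorname{supp}(x)\subset\operatorname{supp}(x^{(k)})$.

This has two consequences. First, taking $y^{(k)}=y$, we get $x^{(k)}=x$ eventually along the subsequence by (3.9), so $S(y)$ is finite. Second, there is $r>0$ such that, whenever $\|y'-y\|\le r$, the support of each $x'\in S(y')$ contains the support of some $x\in S(y)$. If $\sigma_s>0$, then (3.9) gives (3.2) with $L=1/\sigma_s$. If $y$ is non-degenerate, then $\Omega'=\operatorname{supp}(x)$ is one of finitely many sets, and (3.9) again gives (3.2). For $\Gamma=\Lambda$ and $y=0$, the choice $y'=Ax'$ with small $x'\in X_s$ shows that $L\ge1/\sigma_s$.

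For (d), let $G$ be the set of non-degenerate data with exactly one solution. By the preceding paragraph, all solutions for data near a point of $G$ have one and the same support $\Omega$, with $|\Omega|=s$. They are given by $(A|_{\ell^2(\Omega)})^{-1}P_\Omega$. Thus $G$ is open and the solution is locally linear on it.

If $y\notin G$, then two different $s$-element sets $\Omega,\Omega'\subset\Gamma$ each contain the support of a solution. Hence $\|P_\Omega y\|^2=\|P_{\Omega'}y\|^2$. Injectivity on $X_s$ gives $P_\Omega\ne P_{\Omega'}$. Thus $Y\setminus G$ is covered by countably many zero sets of non-zero continuous quadratic forms. These are nowhere dense, so $G$ is dense by Baire's theorem. ∎

For well-posedness classes, the criterion involves only single columns. We write $a_\lambda\rightharpoonup0$ for weak convergence along an enumeration of $\Lambda$.

**Corollary 3.4.** *The following are equivalent.*

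*(i) $X_s$ is a well-posedness class, and (2.1) has a solution for all $\Gamma$ and $y$.*

*(ii) $A$ is injective on $X_s$, $\sigma_s>0$, and $a_\lambda\rightharpoonup0$.*

*In this case (2.1) is well-posed for all $\Gamma$ and $y$, estimate (3.2) holds with $L=1/\sigma_s$, and Theorem 3.1(d) applies.*

*In particular, if $A$ is bounded and injective on $X_s$, then the following are equivalent: $\sigma_s>0$; the set $X_s$ is a well-posedness class; problem (2.1) with $\Gamma=\Lambda$ is well-posed for every $y\in Y$.*

*Proof.* Assume (i). By Theorem 2.1, $\sigma_s>0$ and the columns are bounded. By Theorem 3.1(a) and (3.1), they converge weakly to zero.

Assume (ii). The columns are bounded, so $\|A(x-x')\|\le\sqrt{2s}\,\sup_\lambda\|a_\lambda\|\,\|x-x'\|$ on $X_s$. Any sequence $(v^{(k)})$ as in (3.1) is bounded, because $\sigma_s>0$. For every $y\in Y$ we thus have
$$
|\langle y,Av^{(k)}\rangle|\le\|v^{(k)}\|\sum_{\lambda\in\operatorname{supp}(v^{(k)})}|\langle y,a_\lambda\rangle|\to0.
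$$
Hence $\tau_s^\infty=0$, and Theorem 3.1 applies. Well-posedness at the points of $A(X_s)$ gives continuity of the inverse, so (i) holds.

The columns of a bounded operator converge weakly to zero. The last assertion follows, since each of its second and third properties implies $\sigma_s>0$ by considering $y=0$. ∎

For Tikhonov regularization, no bound on $A$ from above or below is required.

**Theorem 3.5.** *Let $A$ be injective on $X_\infty$. The following are equivalent.*

*(i) Problem (2.2) has a solution for all $\Gamma$, $y$, and $\alpha$.*

*(ii) Problem (2.2) is well-posed for all $\Gamma$, $y$, and $\alpha$.*

*(iii) $\tau_s^\infty=0$ for all $s$.*

*In this case, for each $x^\dagger\in X_\infty$ there are $\alpha_0,C>0$ with the following property. If $\|y-Ax^\dagger\|\le\delta$ and $\delta^2<\alpha\le\alpha_0$, then every solution $x$ of (2.2) with $\Gamma=\Lambda$ satisfies $\operatorname{supp}(x)=\operatorname{supp}(x^\dagger)$ and $\|x-x^\dagger\|\le C\delta$.*

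*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Lemma 3.3. Assume (iii), and denote the functional in (2.2) by $\mathcal T$. A minimising sequence lies in some $X_s$ and has bounded images. Along the subsequence from Lemma 3.2,
$$
\mathcal T(x^{(k)})\ge\mathcal T(u)+\alpha\|v^{(k)}\|_0+o(1).
$$
Thus $u$ is a solution, $v^{(k)}=0$ for large $k$, and $x^{(k)}\to u$. This proves (ii).

For the last assertion, let $s:=\|x^\dagger\|_0$. From $\mathcal T(x)\le\mathcal T(x^\dagger)<\alpha(s+1)$ we obtain
$$
\|x\|_0\le s,\qquad\|Ax-Ax^\dagger\|\le\sqrt\alpha\,\big(1+\sqrt{s+1}\big).
$$
The case $s=0$ is now clear. For $s\ge1$, the datum $Ax^\dagger$ is non-degenerate for (2.1), and $x^\dagger$ is its only quasi-solution. By the well-posedness in Theorem 3.1(c), a sufficiently small $\alpha_0$ forces $x$ to be so close to $x^\dagger$ that both have the same support $\Omega$. Then $A(x-x^\dagger)=P_\Omega(y-Ax^\dagger)$, which gives the estimate. ∎

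**Remark 3.6.** The angle condition of Theorem 2.1 cannot be replaced by injectivity for all unbounded operators. With an orthonormal sequence $(f^k)$, take $a_1=f^1$ and $a_k=f^1+f^k/k$ for $k\ge2$. These columns are linearly independent and $1=\sigma_1\le\rho_1<\infty$, but $a_k\to a_1$.

**Remark 3.7.** The conditions of Corollary 3.4 do not imply the lower restricted isometry bound $\sigma_{2s}>0$. The bounded operator with $a_{2k-1}=f^{2k-1}$ and $a_{2k}=f^{2k-1}+f^{2k}/k$ satisfies them for $s=1$, while $\sigma_2=0$. For this operator the constant in (3.2) is uniform in $y$, but the radius cannot be.

## 4. Equivalent norms

We now fix $\Gamma=\Lambda$ and allow the residual in (2.1) to be measured in any equivalent Hilbert norm, as in weighted or preconditioned least squares.

**Theorem 4.1.** *Let $X_s$ be a well-posedness class for $A$, and let $\Gamma=\Lambda$. The following are equivalent.*

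*(i) Problem (2.1) has a solution for every $y$ and every equivalent Hilbert norm on $Y$.*

*(ii) Problem (2.1) is well-posed for every $y$ and every such norm.*

*(iii) Every weak limit of a sequence of columns is a scalar multiple of a column.*

Necessity depends on a converse of the direct method. Its proof adapts the iteration of Borwein and Preiss [3], using perturbations of finite rank so that their sum is weakly sequentially continuous.

**Lemma 4.2.** *Let $C$ be a subset of a separable Hilbert space $H$. If every point of $H$ has a nearest point in $C$ for every equivalent Hilbert norm, then $C$ is weakly sequentially closed.*

*Proof.* The set $C$ is norm closed, so we may assume that $H$ is infinite dimensional. Suppose that $z_0\notin C$ is the weak limit of a sequence in $C$. Define
$$
F_0(z):=\inf\big\{\liminf_k\|c_k\|^2:c_k\in C,\ c_k\rightharpoonup z\big\}\in[0,\infty].
$$
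Then $F_0(z)\ge\|z\|^2$, with equality on $C$, and $F_0(z_0)<\infty$. The weak topology is metrisable on balls, so a diagonal argument shows that the sublevel sets of $F_0$ are weakly compact. For every weakly sequentially continuous $h\colon H\to[0,\infty)$, the definition gives
$$
\inf_C\big(\|\cdot\|^2+h\big)=\inf_H\,(F_0+h). \tag{4.1}
$$

Let $\Pi_N$ be the projection onto the first $N$ vectors of an orthonormal basis. Put $\eta:=F_0(z_0)+1$, and choose $\beta>0$ with $(8\eta/\beta)^{1/2}<\operatorname{dist}(z_0,C)$. We construct points $z_n$ and integers $N_n$ such that the functions
$$
F_n:=F_{n-1}+\beta2^{-n}\|\Pi_{N_n}(\cdot-z_{n-1})\|^2
$$
satisfy
$$
F_n(z_n)\le\min F_n+8^{-n}\eta. \tag{4.2}
$$
This inequality holds for $n=0$. Given $F_{n-1}$ and $z_{n-1}$, let $z_n$ minimise
$$
G_n:=F_{n-1}+\beta2^{-n}\|\cdot-z_{n-1}\|^2.
$$
Comparison with $z_{n-1}$, together with (4.2) for $n-1$, gives
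$$
\|z_n-z_{n-1}\|\le2^{-n}(8\eta/\beta)^{1/2}.
$$
The functions $F_{n-1}+\beta2^{-n}\|\Pi_N(\cdot-z_{n-1})\|^2$ have weakly compact sublevel sets and increase to $G_n$ as $N\to\infty$. Their minima therefore converge to $\min G_n$. Choose $N_n$ so large that $\min F_n\ge\min G_n-8^{-n}\eta$. Since $F_n(z_n)\le G_n(z_n)$, we obtain (4.2).

The points $z_n$ converge in norm to some $z$, and $z\notin C$ by the choice of $\beta$. Let $F:=\sup_nF_n$, which is finite at $z_0$. For $n\ge j$ we have $F_j(z_n)\le F_n(z_n)\le\inf F+8^{-n}\eta$. Hence $F_j(z)\le\inf F$ for every $j$, so $z$ minimises $F$. Put
$$
h(u):=\sum_{n\ge1}\beta2^{-n}\|\Pi_{N_n}(u-z_{n-1})\|^2+\sum_{n\ge1}2^{-n}\|\Pi_n(u-z)\|^2.
$$
Both series converge uniformly on bounded sets, so $h$ is weakly sequentially continuous. The second vanishes only at $z$. Thus $z$ is the only minimiser of $F_0+h$, and by (4.1) the function $\|\cdot\|^2+h$ has no minimiser on $C$.

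Completing the square gives $\|u\|^2+h(u)=\langle W(u-y),u-y\rangle+\text{const}$ for some $y\in H$ and some bounded self-adjoint $W\ge\mathrm{Id}$. So $y$ has no nearest point in $C$ for the norm defined by $W$, a contradiction. ∎

*Proof of Theorem 4.1.* Clearly (ii) implies (i).

Assume (i). Equivalent Hilbert norms on the separable space $V_\Lambda$ extend to $Y$, so $A(X_s)$ is weakly sequentially closed by Lemma 4.2. Let $g$ be a weak limit of columns. Then $g=Aw$ for some $w\in X_s$. Choose a set $J$ of $s-1$ indices outside $\operatorname{supp}(w)$. Weak sequential closedness gives $\mathbb Rg+V_J\subset A(X_s)$. A finite dimensional real vector space is not a countable union of proper subspaces. Hence $\mathbb Rg+V_J\subset V_\Omega$ for a single $\Omega$ with $|\Omega|\le s$. Injectivity on $X_s$ now implies $J\cup\operatorname{supp}(w)\subset\Omega$. Thus $\|w\|_0\le1$, which is (iii).

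Assume (iii), fix the norm, and let $(x^{(k)})$ be a minimising sequence. By Theorem 2.1, this sequence and the columns are bounded. Write $x^{(k)}=\sum_{i=1}^sc_{i,k}e^{\lambda_{i,k}}$ with distinct indices for each $k$. Along a subsequence, each $c_{i,k}$ converges and each $a_{\lambda_{i,k}}$ converges weakly. By (iii), $Ax^{(k)}\rightharpoonup Ax$ for some $x\in X_s$. Weak lower semi-continuity of the norm shows that $x$ is a solution, and hence that $\|Ax^{(k)}-y\|\to\|Ax-y\|$. Therefore $Ax^{(k)}\to Ax$ in norm. Since $X_s$ is a well-posedness class, $x^{(k)}\to x$. ∎

**Remark 4.3.** The proofs of (3.2) and of Theorem 3.1(d) use $\tau_s^\infty=0$ only through existence and well-posedness. Under the conditions of Theorem 4.1, we therefore also obtain finitely many solutions, estimate (3.2) with $L=1/\sigma_s$, and generic uniqueness. Here $\sigma_s$ is computed in the chosen norm.

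## 5. Examples

In this section $\Lambda=\mathbb N$, and the vectors $f^k$ form an orthonormal basis of $Y$. Only finitely supported sequences matter, so we specify operators by their columns. The first example shows that Theorem 2.1 does not provide quasi-solutions.

**Example 5.1.** Let $\varepsilon>0$, $c_k:=1+\varepsilon/k$, and $a_k:=\varepsilon f^0+c_kf^k$. For $x\in X_{2s}$,
$$
\|x\|^2\le\|Ax\|^2\le\big((1+\varepsilon)^2+2s\varepsilon^2\big)\|x\|^2.
$$
Thus every $X_s$ is a well-posedness class, and for fixed $s$ the restricted isometry constant of order $2s$ tends to zero with $\varepsilon$. For finite $\Omega$, a direct minimisation gives
$$
\operatorname{dist}(f^0,V_\Omega)^2=\Big(1+\varepsilon^2\sum_{k\in\Omega}c_k^{-2}\Big)^{-1}.
$$
The infimum over $|\Omega|\le s$ is $(1+\varepsilon^2s)^{-1}$ and is not attained. So $y=f^0$ has no quasi-solution for any $s$, even with $\Gamma=\Lambda$.

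The next example shows that the quantifiers over index sets and norms cannot be omitted.

**Example 5.2.** Let $Y$ have the basis $f^1,f^2,\dots$, let $s=1$, and put
$$
a_1:=f^1,\qquad a_2:=f^2,\qquad a_k:=g+f^k\quad(k\ge3),\qquad g:=\tfrac14(f^1+f^2).
$$
By Theorem 2.1, $X_1$ is a well-posedness class. For $y\ne0$, the numbers $q_k:=|\langle y,a_k\rangle|/\|a_k\|$ satisfy
$$
\limsup_kq_k\le|\langle y,g\rangle|\le\tfrac12\max\{q_1,q_2\}<\sup_kq_k.
$$
Hence a minimising sequence uses only finitely many indices. Together with $\sigma_1>0$, this shows that (2.1) is well-posed for $\Gamma=\Lambda$ and all $y$.

However, $a_k\rightharpoonup g$, and $g$ is not a multiple of a column. By Theorem 3.1, solvability fails for some smaller index set. By Theorem 4.1, it also fails for some equivalent norm. If we take $g:=f^1$ instead, the conditions of Theorem 4.1 hold although $\tau_1^\infty>0$. The two theorems thus describe different classes of operators.

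Compact operators never admit $X_s$ as a well-posedness class [8, Corollary 3.2]. The last two examples show that some of them are nevertheless suitable for sparse regularization, while others are not.

**Example 5.3.** Let $A$ be lower triangular, that is, $\langle a_k,f^j\rangle=0$ for $j<k$, and let $\langle a_k,f^k\rangle\ne0$ for all $k$. Then $A$ is injective on $X_\infty$. If $x$ is supported in $\{k:k>N\}$, then $Ax$ is orthogonal to $f^j$ for all $j\le N$. Hence $\tau_s^\infty=0$ for all $s$, and Theorem 3.5 applies, however fast the columns decay. This covers every injective compact operator written in its singular bases.

If such a triangular operator is compact, then (2.1) is well-posed exactly at the non-degenerate data. One direction is Theorem 3.1(c). Conversely, if $x\in S(y)$ and $\|x\|_0<s$, then the vectors $x+e^k$, $k\in\Gamma$, form a minimising sequence without a convergent subsequence.

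**Example 5.4.** Let
$$
a_{2k-1}:=2^{-k}f^{2k-1},\qquad a_{2k}:=2^{-k}\Big(f^{2k-1}+\frac{f^0+f^{2k}}k\Big).
$$
These columns are linearly independent and define a compact operator. After normalisation they converge weakly to zero, so $\tau_1^\infty=0$. On the other hand, $f^0+f^{2k}\in V_{\{2k-1,2k\}}$ converges weakly to $f^0$, so $\tau_2^\infty>0$. Quasi-solutions therefore always exist for $s=1$. Problem (2.1) with $s=2$ and problem (2.2) each have no solution for suitable choices of their parameters.

## 6. Conclusion

For linear operators that are injective on $X_s$, the condition $\tau_s^\infty=0$ characterises the existence of quasi-solutions for all data and all restrictions of the index set. Together with $\sigma_s>0$ it characterises well-posedness in the same sense, and the local Lipschitz constant is then at most $1/\sigma_s$. For operators that are injective on $X_\infty$, the vanishing of all $\tau_s^\infty$ characterises hereditary well-posedness of $\ell^0$-Tikhonov regularization.

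For a well-posedness class, what happens outside $A(X_s)$ is governed by the weak accumulation points of the column sequence. They must vanish if the index set may be restricted, and they must be multiples of columns if the norm may be changed. Both conditions hold automatically for bounded operators.
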